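# EXACT SIZE × CURVATURE CONDITIONS FOR PROJECTION WITHOUT PARASITIC STATIONARY POINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

For a closed subset $D$ of a Hilbert space, we compute the radius $R_*(D)$ of the largest tube in which every point has a projection on $D$ and the distance to that point has no other stationary point on $D$. The formula involves pairs of points and normal cones, but no paths. Chavent's global radius of curvature $R_G$ never exceeds $R_*$, and there is a polynomial surface in $\mathbb R^3$ with $R_*>0$ which is not strictly quasiconvex for any collection of paths.

We then settle Chavent's conjecture, understood as saying that minimum length paths give $R_G>0$ on every set which is strictly quasiconvex for some collection. It is true for compact plane sets, with paths of class $C^{1,1}$, and false in $\mathbb R^3$.

Finally we consider least squares on a closed convex set $C$, for a $C^2$ mapping whose derivative is bounded below by $\alpha_m>0$ and above by $\alpha_M$, and whose second derivative is bounded by $\beta$. We find the best tube radius that these bounds and $\operatorname{diam}C$ can guarantee. It is positive whenever $(\beta/\alpha_m)\operatorname{diam}C<\pi/2+\sqrt2$, and this constant is optimal when $\alpha_M\ge\sqrt3\,\alpha_m$.

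**Keywords.** Projection, reach, strictly quasiconvex sets, non-linear least squares.

## Summary

1. Introduction
2. Equipping the set with normal cones and paths
3. The $R_*$-size × curvature condition: a necessary and sufficient condition
4. Comparison with the $R_G$-size × curvature condition
5. The case of minimum length paths
6. Obtaining the best lower bound from the velocity
7. Application to non-linear least squares

## 1 - INTRODUCTION

Let

$$F\text{ be a real Hilbert space},\qquad D\subset F\text{ a non-empty closed set}.\tag{1.1}$$

We ask how far a point $z$ may lie from $D$ before the minimization of $\|X-z\|$ over $D$ acquires a *parasitic* stationary point, that is, one other than a unique global minimum.

Existence, uniqueness and stability of the projection are well understood. They are governed by Federer's reach [9] and its Hilbert space version, prox-regularity [11]. The reach does not exclude local minima, however. In non-linear regression, criteria for recognizing the global minimum are given in [8], [10].

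Chavent [3] excluded local minima by equipping $D$ with a collection $\mathcal P$ of paths. His main theorem states that if the global radius of curvature $R_G(\mathcal P)$ is positive, then $(D,\mathcal P)$ is strictly quasiconvex, and the projection is well posed, without parasitic local minima, in the tube of radius $R_G(\mathcal P)$. The monograph [4] develops this theory and also excludes parasitic stationary points; [5] compares it with prox-regularity. These conditions depend on the chosen paths and are only sufficient for the property we are after. In [3, end of §5] it is conjectured that $R_G>0$ becomes necessary when minimum length paths are used.

We first replace $R_G$ by a number $R_*(D)$ which depends on $D$ alone and is the exact answer to our question (Theorem 3.3). The gain cannot be obtained by choosing better paths: $R_*$ can be positive when $R_G$ vanishes for every collection (Theorem 4.2).

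Second, we settle the conjecture. For closed plane sets with $R_*>0$, minimum length paths give $R_G=R_*$ (Theorem 5.1). In $\mathbb R^3$ they can give $R_G=0$ while other paths give $R_G>0$ (Theorem 5.2). The closest earlier result we know is due to Bose, Kostitsyna and Langerman [1, Theorem 14]. They show that any two points of a simple polygon are joined by a self-approaching path if and only if every disc centred in the polygon meets it in a connected set, and that shortest paths then have this property.

Third, we obtain the optimal form of the least squares theorem [3, Theorem 7.1], under the same hypotheses on the mapping (Theorems 7.1 and 7.2). In [3], the admissible value of $(\beta/\alpha_m)\operatorname{diam}C$ tends to $\pi/2$ as $\alpha_M/\alpha_m\to\infty$. We show that the true threshold never falls below $\pi/2+\sqrt2\approx2.985$.

## 2 - EQUIPPING THE SET WITH NORMAL CONES AND PATHS

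**Definition 2.1 (stationary points).** The Fréchet normal cone at $X\in D$ is the closed convex cone

$$N(X)=\{n\in F:\ \langle n,Y-X\rangle\le o(\|Y-X\|)\text{ as }Y\to X\text{ in }D\}.$$

The point $X$ is *stationary for* $z$ if $z-X\in N(X)$.

Every local minimum of the distance to $z$ is stationary. For parametrized sets this is the usual notion.

**Lemma 2.2.** Let $C$ be a convex subset of a Banach space, and $\varphi:C\to F$ a $C^2$ mapping with $\|\varphi''(x)(h,h)\|\le\beta\|h\|^2$ and $\|\varphi(y)-\varphi(x)\|\ge\lambda\|y-x\|$, where $\lambda>0$. Put $D=\varphi(C)$ and $X=\varphi(x)$. Then $n\in N(X)$ if and only if

$$\langle n,\varphi'(x)(y-x)\rangle\le0\qquad\forall y\in C.\tag{2.1}$$

In that case $\langle n,Y-X\rangle\le\beta\|n\|\,\|Y-X\|^2/(2\lambda^2)$ for all $Y\in D$.

*Proof.* Approaching $X$ along $\varphi([x,y])$ shows that (2.1) is necessary. By Taylor's formula, (2.1) implies the last inequality, which implies $n\in N(X)$. ∎

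**Definition 2.3 (paths, after [3]).** A *path* is a curve $P:[0,\delta]\to D$, parametrized by arc length, whose tangent $v=P'$ is Lipschitz. (Paths are $C^2$ in [3]; minimum length paths need not be.) A *collection* $\mathcal P$ is a set of paths which joins any two distinct points of $D$ and is stable under restriction. Put

$$f_z(\nu)=\|P(\nu)-z\|^2,\qquad R(P)=1/\|P''\|_{L^\infty}.$$

For $\nu<\nu'$, let $\rho_G(\nu,\nu')$ and $\rho_G(\nu',\nu)$ be the distances from $P(\nu)$ and from $P(\nu')$ to the set

$$\{z\in F:\ f_z'(\nu)\ge0\ge f_z'(\nu')\}.\tag{2.2}$$

Then $R_G(P)=\inf\rho_G$. The numbers $R(\mathcal P)$ and $R_G(\mathcal P)$ are the infima of $R(P)$ and $R_G(P)$ over $\mathcal P$.

Keeping only one of the two half-spaces in (2.2) gives

$$\rho_G(\nu,\nu')\ge\operatorname{sgn}(\nu'-\nu)\,\langle P(\nu')-P(\nu),v(\nu')\rangle.\tag{2.3}$$

We shall use two results of [3], for $C^2$ paths.

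**(A)** [3, Theorem 5.12]. If $R_G(\mathcal P)>0$, then $(D,\mathcal P)$ is strictly quasiconvex.

**(B)** [3, Theorem 6.6 i)]. If any two tangents of $P$ make an angle at most $\pi/2$, then $R_G(P)=R(P)$.

We need only the following part of the definition of strict quasiconvexity [3, Definition 3.7]. There are a neighborhood $\mathcal V$ of $D$ and a lower semicontinuous function $\varepsilon>0$ on $\mathcal V$ such that

$$z\in\mathcal V,\quad P\in\mathcal P,\quad d(z,P)<d(z,D)+\varepsilon(z)\ \Longrightarrow\ f_z\text{ is quasiconvex}.\tag{2.4}$$

The next lemma completes [3, Proposition 5.9] by its converse.

**Lemma 2.4.** For every path, $R_G(P)=\inf\{d(z,P):\ f_z\text{ is not quasiconvex}\}$.

*Proof.* The function $f_z$ fails to be quasiconvex exactly when $f_z'(\nu)>0>f_z'(\nu')$ for some $\nu<\nu'$. Suppose this holds, and let $\nu_0$ minimize $f_z$. Then $z$ belongs to the set (2.2) for the pair $(\nu_0,\nu')$ if $\nu_0<\nu'$, and for the pair $(\nu,\nu_0)$ otherwise. Hence $R_G(P)\le d(z,P)$.

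Conversely, let $z$ belong to (2.2). We may assume $v(\nu)\ne v(\nu')$. Indeed, if these vectors are equal, then $\langle P(\nu')-P(\nu),v(\nu)\rangle\le0$, so $v(\nu'')\neq v(\nu)$ at some intermediate $\nu''$. One of the pairs $(\nu,\nu'')$, $(\nu'',\nu')$ can then replace $(\nu,\nu')$.

Moving $z$ to $z+t(v(\nu')-v(\nu))$, with $t>0$, makes both inequalities in (2.2) strict. Letting $t\to0$ shows that the infimum in the lemma is at most $d(z,P)$, hence at most $R_G(P)$. ∎

**Corollary 2.5.** If $D$ is compact and $(D,\mathcal P)$ is strictly quasiconvex, then $R_G(\mathcal P)>0$.

*Proof.* By compactness and lower semicontinuity, there is $r>0$ such that $d(z,D)<r$ implies $z\in\mathcal V$ and $\varepsilon(z)>r$. Then (2.4) and Lemma 2.4 give $R_G(\mathcal P)\ge r$. ∎

## 3 - THE $R_*$-SIZE × CURVATURE CONDITION: A NECESSARY AND SUFFICIENT CONDITION

For $X\ne Y$ in $D$, let $u=Y-X$, let $u_N$ be the projection of $u$ on $N(X)$, and put

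$$a=\|u-u_N\|,\qquad b=\|u_N\|.$$

These are the tangential and normal sizes of the chord. Since $N(X)$ is a closed convex cone,

$$a^2+b^2=\|u\|^2,\qquad b=\max\{\langle n,u\rangle:\ n\in N(X),\ \|n\|\le1\}.$$

**Definition 3.1 ($R_*$-size × curvature condition).** With the convention $\|u\|^2/0=+\infty$, set

$$\rho_*(X,Y)=\begin{cases}(a^2+b^2)/(2b)&\text{if }b\le a,\\ a&\text{if }b\ge a,\end{cases}\qquad R_*(D)=\inf_{X\ne Y}\rho_*(X,Y).\tag{3.1}$$

The set $D$ satisfies the *$R_*$-size × curvature condition* if $R_*(D)>0$.

Using the first line of (3.1) for all pairs gives Federer's expression for the reach [9, Theorem 4.18]:

$$R_F(D)=\inf_{X\ne Y}\frac{a^2+b^2}{2b}\ \ge\ R_*(D).$$

When $R_F>0$, one has $n\in N(X)$ if and only if

$$\langle n,Y-X\rangle\le\frac{\|n\|}{2R_F}\|Y-X\|^2\qquad\forall Y\in D.\tag{3.2}$$

In particular, the graph of $N$ is then closed.

**Proposition 3.2.** For $X\ne Y$ in $D$,

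$$\rho_*(X,Y)=\inf\{\|z-Y\|:\ X\text{ is stationary for }z,\ \|z-Y\|\le\|z-X\|\}.$$

*Proof.* Write $z=X+n$. We minimize $\|n-u\|$ under the constraints $n\in N(X)$ and $2\langle n,u\rangle\ge\|u\|^2$.

If $b\ge a$, the point $u_N$ satisfies the second constraint, so the minimum is $a$. If $b=0$, no $n$ is admissible.

If $0<b<a$, put $r=\|u\|^2/(2b)$, so that $r>b$. An admissible $n$ has $\|n\|\ge r$, and therefore

$$\|n-u\|^2\ge\|n\|^2-2b\|n\|+\|u\|^2\ge r^2-2br+\|u\|^2=r^2.$$

Equality holds for $n=ru_N/b$, which is admissible. ∎

Our first main result follows.

**Theorem 3.3.** Let (1.1) hold and let $r>0$. The following are equivalent:

i) $r\le R_*(D)$;

ii) every $z$ with $d(z,D)<r$ has a projection $\Pi z$ on $D$, and no other point of $D$ is stationary for $z$.

Moreover, let $z,z_0,z_1$ lie at distances $d,d_0,d_1<R_*(D)$ from $D$. Then

$$\|Y-z\|^2-d^2\ge(1-d/R_F)\,\|Y-\Pi z\|^2\qquad\forall Y\in D,\tag{3.3}$$

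$$\|\Pi z_0-\Pi z_1\|\le\Big(1-\frac{d_0+d_1}{2R_F}\Big)^{-1}\|z_0-z_1\|.\tag{3.4}$$

If $X\in D$ and $g=d(z-X,N(X))$ satisfies $d+g<R_*(D)$, then

$$\|X-\Pi z\|\le\Big(1-\frac{2d+g}{2R_F}\Big)^{-1}g.\tag{3.5}$$

Estimates (3.3) and (3.4), and the existence argument below, are standard for prox-regular sets [11]. The new content is the equivalence, together with (3.5), which excludes even approximately stationary points away from the solution.

*Proof.* Assume i). Let $X_0,X_1$ be projections of $z_0,z_1$. Adding (3.2) for $z_0-X_0\in N(X_0)$ and for $z_1-X_1\in N(X_1)$ gives

$$\Big(1-\frac{d_0+d_1}{2R_F}\Big)\|X_0-X_1\|^2\le\langle z_0-z_1,X_0-X_1\rangle.\tag{3.6}$$

The points which have a projection on a closed subset of a Hilbert space are dense [7, Chapter 1]. Given $z$ with $d(z,D)<r$, take a sequence of such points tending to $z$. By (3.6), their projections form a Cauchy sequence. Its limit is a projection of $z$.

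Let $X$ be stationary for $z$. If $X$ were not the only projection of $z$, there would be $Y\ne X$ in $D$ with $\|z-Y\|\le\|z-X\|$ and $\|z-Y\|<r$. Proposition 3.2 would give $\rho_*(X,Y)<r$, contrary to i). This proves ii).

Conversely, suppose that ii) holds and $R_*(D)<r$. Proposition 3.2 provides $X\ne Y$ and $z$ such that $X$ is stationary for $z$, $\|z-Y\|<r$ and $\|z-Y\|\le\|z-X\|$. By ii), $X=\Pi z$. Then $Y$ is also a projection, hence a second stationary point, which contradicts ii).

Estimate (3.4) follows from (3.6). Estimate (3.3) follows by expanding $\|Y-z\|^2$ around $\Pi z$ and using (3.2).

For (3.5), let $z'$ be the projection of $z$ on $X+N(X)$. Then $\|z'-z\|=g$, $d(z',D)\le d+g$, and $X$ is stationary for $z'$. Hence $X=\Pi z'$, and (3.4) applies. ∎

For compact parametrized sets, it is enough to test attainable data.

**Proposition 3.4.** Let $C\subset\mathbb R^k$ be compact and convex, and let $\varphi$ be $C^2$ near $C$, with $\varphi'(x)$ injective for $x\in C$.

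If, for all $x\ne y$ in $C$, the vector $n=\varphi(y)-\varphi(x)$ violates (2.1), then $R_*(\varphi(C))>0$.

*Proof.* The hypothesis makes $\varphi$ injective, hence bi-Lipschitz on $C$. By Lemma 2.2, $R_F>0$.

If $R_*=0$, there is therefore a sequence of pairs with $b>a$ and $a\to0$. For these pairs $\|u\|^2\ge2R_Fb\ge\sqrt2R_F\|u\|$, so the chords stay away from $0$. By compactness and closedness of the graph of $N$, we obtain $X\ne Y$ with $Y-X\in N(X)$. This contradicts the hypothesis. ∎

As an illustration, take an arc of circle of radius $R$ and length $L\le\pi R$. Two points at angle $\theta$ give $a=R\sin\theta$ and $b=R(1-\cos\theta)$. Hence $R_*=R$ for $L\le\pi R/2$, and $R_*=R\sin(L/R)$ beyond, as found for $R_G$ in [3].

The full circle has $R_*=0$ because of its antipodal stationary points, although these are not local minima. Thus the optimality in Theorem 3.3 concerns stationary points, not local minima alone.

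## 4 - COMPARISON WITH THE $R_G$-SIZE × CURVATURE CONDITION

We first check that Theorem 3.3 gives at least the tube of [3, Theorem 5.12], with a Lipschitz constant at least as good for the norm of $F$. The qualitative link with prox-regularity is in [5].

**Proposition 4.1.** If $R_G(\mathcal P)>0$, then $R_G(\mathcal P)\le R_*(D)$ and $R(\mathcal P)\le R_F(D)$.

*Proof.* Let $P\in\mathcal P$ go from $X$ to $Y\neq X$, with length $\delta$. Note that $\langle n,v(0)\rangle\le0$ for $n\in N(X)$.

Suppose that $X$ is stationary for $z$ and $\|z-Y\|\le\|z-X\|$. Then $f_z'(0)\ge0$. Also $f_z$ attains its minimum at some $\nu>0$, where $f_z'(\nu)\le0$. Hence $\rho_G(\nu,0)\le\|z-Y\|$, and Proposition 3.2 gives the first inequality.

For the second, let $0<R\le R(\mathcal P)$ be finite, and let $n\in N(X)$ be a unit vector. We must show that $2R\langle n,Y-X\rangle\le\|Y-X\|^2$.

Put $z=X+Rn$ and $q=f_z-R^2$. Then $q(0)=0$, $q'(0)\ge0$, and almost everywhere

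$$q''\ge2-2\sqrt{f_z}/R\ge-q/R^2.$$

By variation of constants, $q\ge0$ on $[0,\min(\delta,\pi R)]$. This is the required inequality if $\delta\le\pi R$.

If $\delta>\pi R$, note that $f_X$ is quasiconvex by Lemma 2.4, hence non-decreasing. Therefore

$$\|Y-X\|\ge\langle P(\pi R)-X,\,v(\pi R/2)\rangle\ge\int_0^{\pi R}\cos(\nu/R-\pi/2)\,d\nu=2R,$$

and the inequality follows again. ∎

The new condition is strictly weaker, even for a polynomial model with two parameters and three data.

**Theorem 4.2.** On $C=[0,2]\times[-1,1]$, define

$$\varphi(s,\tau)=\big(p(s),\ m(s)+\tau(1+s),\ Hs^2\big),$$

where $p(s)=s(s-1)^2(s-2)^2$ and $m(s)=4s^2(3-2s)$. For $H$ large enough, the set $D=\varphi(C)\subset\mathbb R^3$ has the following properties:

i) $R_*(D)>0$;

ii) every path in $D$ from $\varphi(0,0)$ to $\varphi(2,0)$ has $R_G(P)=0$. Hence no collection of paths makes $D$ strictly quasiconvex.

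*Proof.* For fixed $s$, the second coordinate ranges over $I(s)=[m(s)-1-s,\ m(s)+1+s]$. In particular,

$$I(0)=[-1,1],\qquad I(1)=[2,6],\qquad I(2)=[-19,-13].\tag{4.1}$$

*Proof of i).* Since $p'(0)=4$, the derivative $\varphi'$ is injective on $C$ for every $H>0$. We apply Proposition 3.4.

Suppose that, for a sequence $H\to\infty$, there are points $x=(s,\tau)\ne y=(s_0,\tau_0)$ such that $\varphi(y)-\varphi(x)$ satisfies (2.1) at $x$. Let $w$ and $w_0$ be the second coordinates of $\varphi(x)$ and $\varphi(y)$.

Variations of $\tau$ show that $w$ is the point of $I(s)$ nearest to $w_0$. Consequently $s\ne s_0$, and $|w_0-w|\le K|s_0-s|$ with $K$ independent of $H$. The variation from $s$ to $s_0$ gives

$$2H^2s(s+s_0)+p'(s)\frac{p(s_0)-p(s)}{s_0-s}+(m'(s)+\tau)\frac{w_0-w}{s_0-s}\le0.\tag{4.2}$$

The last two terms are bounded, so $s\to0$. Passing to a subsequence, we may assume $s_0\to\sigma$.

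Near $0$ we have $|m'|\le1/2$, so the intervals $I$ increase there. Hence, for large $H$, $w_0\ne w$ forces $s_0>s$ and $\tau=\operatorname{sgn}(w_0-w)$. In all cases, the last term of (4.2) is thus at least

$$\tfrac14|w_0-w|\ge\tfrac14\operatorname{dist}(I(s_0),I(s)).$$

Dropping the first term of (4.2) and passing to the limit, we get

$$4(\sigma-1)^2(\sigma-2)^2+\tfrac14\operatorname{dist}(I(\sigma),I(0))\le0.$$

This is impossible by (4.1).

*Proof of ii).* The path starts at $0$. As $\varphi$ is bi-Lipschitz, $s=O(\nu)$ along it, so its initial tangent has the form $v=(v_1,v_2,0)$.

By continuity, the path passes through points $Z_j=(0,w_j,Hj^2)$, $j=1,2$, and $w_1>0>w_2$ by (4.1). One of these points, say $Z$, satisfies $\langle v,Z\rangle\le0$.

For $z=Z-tv$, with $t>0$, we have $f_z'(0)>0$ and $f_z(0)>t^2$, while $f_z=t^2$ at $Z$. So $f_z$ is not quasiconvex, and Lemma 2.4 gives $R_G(P)\le t$ for every $t>0$. The last assertion follows from Corollary 2.5. ∎

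## 5 - THE CASE OF MINIMUM LENGTH PATHS

The conjecture of [3] is motivated there by convex sets, on which badly chosen paths can make the $R_G$ condition fail. We accordingly read it as follows:

> If $D$ is strictly quasiconvex for some collection of paths, then its minimum length paths satisfy $R_G>0$.

One could instead assume strict quasiconvexity for the minimum length paths themselves. For compact sets, that reading is answered by Corollary 2.5.

**Theorem 5.1.** Let $D\subset\mathbb R^2$ be closed, with $R_*(D)>0$. Then the minimum length curves of $D$ form a collection of paths $\mathcal P_{\min}$, and

$$R_G(\mathcal P_{\min})=R_*(D).$$

In particular, the conjecture holds for compact plane sets.

*Proof.* Fix a finite $r$ with $0<r\le R_*(D)$.

*Step 1: existence.* If $X,Y\in D$ and $\|X-Y\|<2r$, then $\Pi([X,Y])$ is a rectifiable curve joining them, by (3.4). The rectifiable components of $D$ are therefore at mutual distance at least $2r$, and are closed.

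Suppose there are two of them, and take $z$ in the first. A point of the second nearest to $z$ is a parasitic local minimum, contrary to Theorem 3.3. So there is only one component, and minimum length curves exist by Ascoli's theorem.

*Step 2: curvature.* Let $P$ be such a curve, parametrized by arc length. We show that $P'$ is Lipschitz and that

$$P''\in N(P),\qquad\|P''\|\le1/r\qquad\text{almost everywhere}.\tag{5.1}$$

This property of geodesics is known (see [2]); we include a proof.

Put $\sigma_X(\xi)=\max\{\langle n,\xi\rangle:\ n\in N(X),\ \|n\|\le1\}$. For small $t>0$, write $X+t\xi=X_t+d_tn_t$, where $X_t=\Pi(X+t\xi)$ and $d_t=d(X+t\xi,D)$. If $d_t>0$, then $n_t\in N(X_t)$ is a unit vector, and (3.2) gives

$$d_t\le t\langle n_t,\xi\rangle+\|X-X_t\|^2/(2r)=t\langle n_t,\xi\rangle+O(t^2).$$

Since the graph of $N$ is closed, $\limsup_{t\to0}d_t/t\le\sigma_X(\xi)$.

Now let $\xi(\nu)$ be smooth, with compact support in $]0,\delta[$. The curve $\Pi(P+t\xi)$ has the same ends as $P$. By (3.4), its speed is at most

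$$\big(1-d(P+t\xi,D)/r\big)^{-1}\|P'+t\xi'\|.$$

Minimality of $P$ and Fatou's lemma yield

$$-\int\langle P',\xi'\rangle\le\frac1r\int\sigma_P(\xi)\le\frac1r\int\|\xi\|.$$

Hence $P''\in L^\infty$. Taking $\xi=\chi\xi_0$, with $\chi\ge0$ and $\xi_0$ in a countable dense subset of $\mathbb R^2$, we find that almost everywhere $\langle rP'',\xi_0\rangle\le\sigma_P(\xi_0)$ for all $\xi_0$. This is (5.1).

*Step 3: quasiconvexity.* Suppose that $d(z,D)<r$ and that $f_z$ is not quasiconvex. Then $f_z$ has an interior local maximum $\nu_1$ which is not a global minimum. Put $X=P(\nu_1)$, so that $z-X\perp v(\nu_1)$.

The function $f_z$ is not strictly convex on any neighborhood of $\nu_1$. So there are points $t_k\to\nu_1$ at which (5.1) holds and $f_z''\le0$, that is,

$$\langle z-P(t_k),P''(t_k)\rangle\ge1.$$

A cluster point $n$ of $P''(t_k)$ satisfies $n\in N(X)$, $n\perp v(\nu_1)$ and $\langle z-X,n\rangle\ge1$. In the plane, $z-X$ is therefore a positive multiple of $n$. Thus $X$ is stationary for $z$ without being its projection, contrary to Theorem 3.3.

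Lemma 2.4 now gives $R_G(\mathcal P_{\min})\ge r$, and Proposition 4.1 gives the equality. The last assertion follows from Corollary 2.5 and Proposition 4.1. ∎

The dimension entered at the end of Step 3, and it cannot be raised.

**Theorem 5.2.** Let $D=\psi(C)\subset\mathbb R^3$, where

$$\psi(p,w)=\Big(p-\frac{p^3}3,\ p^2,\ w\Big),\qquad C=\Big\{0\le p\le2,\ \ \frac p3+\frac{p^3}9\le w\le\frac{7p}9\Big\}.$$

Then:

i) the images of the segments of the convex set $C$ form a collection with $R_G>0$, so that $D$ is strictly quasiconvex;

ii) the unique minimum length path from $\psi(0,0)$ to $\psi(2,14/9)$ has $R_G(P)=0$.

*Proof of i).* For $x=(p,w)\ne y=(q,w')$ in $C$, a direct computation gives

$$A(x,y):=\langle\psi'(x)(y-x),\psi(y)-\psi(x)\rangle=k\,(q-p)^2+(w'-w)^2,$$

where

$$k=1-\frac{q^2}3+\frac{5pq}3+\frac{2p^2}3+\frac{p^2(p^2+pq+q^2)}3\ \ge\ -\frac13.$$

If $k>0$, then $A>0$. If $k\le0$, then $q^2\ge3$ and $pq\le1/5$, so $p\le q/15$. In that case

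$$w'-w\ge\frac{2q}3-\frac{7q}{135}>\frac{3q}5,\qquad A>\Big(\frac9{25}-\frac13\Big)q^2>0.$$

The images of the segments have uniformly bounded curvature. So there is $\delta_0>0$ such that (B) bounds $\rho_G$ from below for all pairs with $\|y-x\|\le\delta_0$. For the remaining pairs, (2.3) gives $\rho_G\ge A(x,y)/\|\psi'(x)(y-x)\|$, which has a positive minimum by compactness. Hence $R_G>0$, and (A) applies.

*Proof of ii).* The plane curve $(p-p^3/3,\,p^2)$ has arc length $s=p+p^3/3$. Thus $(s,w)$ are isometric coordinates on a cylinder containing $D$. The lower edge of $C$ is the straight segment $w=s/3$, so its image is the unique shortest curve from $0$ to $Y=(-2/3,\,4,\,14/9)$.

Its initial tangent is a positive multiple of $(1,0,1/3)$, whose scalar product with $Y$ is $-4/27$. So $f_Y$ first increases, and vanishes at the end of the path. It is not quasiconvex, and Lemma 2.4 gives $R_G(P)=0$. ∎

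## 6 - OBTAINING THE BEST LOWER BOUND FROM THE VELOCITY

In least squares problems one has bounds on the velocity $V$ and the acceleration $V'$ of the images of segments. In [3] they are converted into separate bounds on length, curvature and deflection, which in general cannot all be attained together. We work directly with the curve described by $V$.

For $1\le\kappa\le\infty$, let

$$\mathcal A_\kappa=\{(\xi,\eta)\in\mathbb R^2:\ \xi\ge0,\ 1\le\xi^2+\eta^2\le\kappa^2\}.$$

**Definition 6.1.** For $0\le\tau\le\pi/2$, let $M_\kappa(\tau)$ be the supremum of $\int_0^\tau\eta\,dt$ over the 1-Lipschitz curves $(\xi,\eta):[0,\tau]\to\mathcal A_\kappa$ with $\eta(0)\le0$. Put

$$\omega(\kappa,\Theta)=\begin{cases}1&\text{if }0\le\Theta\le\pi/2,\\ 1-M_\kappa(\Theta-\pi/2)&\text{if }\pi/2\le\Theta\le\pi.\end{cases}\tag{6.1}$$

**Lemma 6.2.** Let $\pi/2\le T\le\pi$, and let $V:[0,T]\to F$ be 1-Lipschitz, with $1\le\|V\|\le\kappa$. Put $e=V(0)/\|V(0)\|$. Then

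$$\int_0^T\langle V,e\rangle\,dt\ge\omega(\kappa,T).$$

*Proof.* The direction of $V$ turns at a speed at most $\|V'\|/\|V\|\le1$. Hence $\langle V(t),e\rangle\ge\cos t$ on $[0,\pi/2]$, and this interval contributes at least $1$.

After time $\pi/2$, the curve $\big(\|V-\langle V,e\rangle e\|,\ -\langle V,e\rangle\big)$ is admissible in Definition 6.1. ∎

We now compute $M_\kappa$. If the $\eta$ axis points downwards, this is the classical problem of a hanging chain, here confined between two circles. Since $\eta(t)\le t$ and the polar angle is 1-Lipschitz,

$$M_\kappa(\tau)\le\tau^2/2,\qquad M_\kappa(\tau)\le\kappa(1-\cos\tau).\tag{6.2}$$

The segment $(1,t)$ attains the first bound when $\tau^2\le\kappa^2-1$. The unit circle attains the second when $\kappa=1$. There remains the case $1<\kappa<\sqrt{1+\tau^2}$, in which $\kappa<2$.

For $0\le c\le\kappa$ we construct a graph $\Gamma_c$, given on $0\le\eta\le c$ by

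$$\xi=g(\eta)=1-\int_0^\eta\frac{S}{\sqrt{1-S^2}}.$$

If $c^2\le\kappa^2-1$, take $S=0$. Otherwise, for $0<h\le c^2/(4\kappa)$, let $\eta_1$ be the smaller root of $\eta(c-\eta)=h$, and $\eta_2$ the larger root of $\eta(c-\eta)=\kappa h$. Then $\eta_1<c/2\le\eta_2<c$. Take the continuous function

$$S(\eta)=\begin{cases}\eta&\text{on }[0,\eta_1],\\ h/(c-\eta)&\text{on }[\eta_1,\eta_2],\\ \eta/\kappa&\text{on }[\eta_2,c].\end{cases}$$

We choose $h$ so that $g(\eta_2)=\sqrt{\kappa^2-\eta_2^2}$. With $\sin\theta_1=\eta_1$ and $\kappa\sin\theta_2=\eta_2$, this equation reads

$$\cos\theta_1-\kappa\cos\theta_2=h\log\frac{\tan(\theta_2/2)}{\tan(\theta_1/2)}.\tag{6.3}$$

The graph then consists of an arc of the inner circle, a catenary, and an arc of the outer circle.

**Lemma 6.3.** Equation (6.3) has a solution $h$. For any solution, $\Gamma_c\subset\mathcal A_\kappa$.

*Proof.* Put $\Phi(\eta)=g(\eta)-\sqrt{\kappa^2-\eta^2}$. Then $\Phi(0)=1-\kappa<0$, and $\Phi'$ has the sign of $\eta/\kappa-S$.

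As $h\to0$, we have $\eta_1\sim h/c$ and $\eta_2\to c$, so $\Phi(\eta_2)\to1-\sqrt{\kappa^2-c^2}>0$. For $h=c^2/(4\kappa)$, we have $S\ge\eta/\kappa$ throughout, so $\Phi(\eta_2)<0$. By continuity, some $h$ gives $\Phi(\eta_2)=0$.

For such an $h$, the function $\Phi$ decreases on $[0,c-\eta_2]$, increases to $0$ on $[c-\eta_2,\eta_2]$, and vanishes afterwards. Thus $\Phi\le0$.

Moreover $S\le\eta$, so $g\ge\sqrt{1-\eta^2}$ for $\eta\le\min(c,1)$. Finally, $g$ decreases to $\sqrt{\kappa^2-c^2}\ge0$. ∎

Put

$$W(c)=\int_{\Gamma_c}(c-\eta)\,ds=\int_0^c\frac{c-\eta}{\sqrt{1-S^2}}\,d\eta.$$

**Theorem 6.4.** For $0<\tau\le\pi/2$,

$$M_\kappa(\tau)=\begin{cases}1-\cos\tau&\text{if }\kappa=1,\\ \max_{0\le c\le\kappa}\{c\tau-W(c)\}&\text{if }1<\kappa<\sqrt{1+\tau^2},\\ \tau^2/2&\text{if }\kappa\ge\sqrt{1+\tau^2}.\end{cases}\tag{6.4}$$

In each case the supremum is attained by a $C^1$ curve of unit speed which starts at $(1,0)$ with velocity $(0,1)$, and along which $\eta$ increases.

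*Proof.* Only the middle case remains. Given an admissible curve, put

$$\mu(t)=\max\Big(0,\max_{[0,t]}\eta\Big),\qquad c=\mu(\tau).$$

The function $\mu$ is Lipschitz and non-decreasing, with $\mu(0)=0$ and $\mu\ge\eta$. At almost every point where $\mu'>0$, we have $\mu=\eta$ and $\mu'=\eta'$. Hence $\xi'^2+\mu'^2\le1$ almost everywhere.

Take the functions $S$ and $g$ of $\Gamma_c$, and put $G(\eta)=(c-\eta)S(\eta)$. Then $G(0)=G(c)=0$. Unless it vanishes identically, $G$ increases on $[0,\eta_1]$, where $\Gamma_c$ follows the inner circle. It is constant on $[\eta_1,\eta_2]$, and decreases on $[\eta_2,c]$, where $\Gamma_c$ follows the outer circle. Therefore, for almost every $\eta\in[0,c]$,

$$G'(\eta)\,\xi\ge G'(\eta)\,g(\eta)\qquad\text{whenever }(\xi,\eta)\in\mathcal A_\kappa.\tag{6.5}$$

By the Cauchy–Schwarz inequality, $1\ge-S(\mu)\xi'+\sqrt{1-S(\mu)^2}\,\mu'$. Multiplying by $c-\mu$, integrating by parts and using (6.5), we obtain

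$$\begin{aligned}c\tau-\int_0^\tau\eta\,dt&\ge\int_0^\tau(c-\mu)\,dt\\&\ge\int_0^\tau\Big[G'(\mu)\,\xi+(c-\mu)\sqrt{1-S(\mu)^2}\Big]\mu'\,dt\\&\ge\int_0^c\Big[G'g+(c-\eta)\sqrt{1-S^2}\Big]d\eta\\&=\int_0^c\Big[-Gg'+(c-\eta)\sqrt{1-S^2}\Big]d\eta=W(c).\end{aligned}\tag{6.6}$$

Conversely, for any $c$, follow $\Gamma_c$ at unit speed, and stop at its end if its length $\ell$ is less than $\tau$. This admissible curve gives $\int_0^\tau\eta\ge c\tau-W(c)$, with strict inequality if $\ell>\tau$.

A maximizing curve exists by Ascoli's theorem. Let $c$ be its value of $\mu(\tau)$. By (6.6) and the preceding remark, $M_\kappa(\tau)=c\tau-W(c)$ and $\ell\le\tau$. This proves (6.4).

Suppose that $\ell<\tau$. Then $\ell<\pi/2$, so the end of $\Gamma_c$ has polar angle less than $\pi/2$. Instead of stopping there, we could increase $\eta$ further along a circle centred at the origin, and exceed $M_\kappa(\tau)$. Hence $\ell=\tau$, and $\Gamma_c$ is the required maximizer. ∎

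The function $M_\kappa$ is strictly increasing, as one sees by letting a maximizer rest at its end. It is continuous, since $\eta\le\pi/2$ on admissible curves. Also $M_\kappa(\pi/2)\ge M_1(\pi/2)=1$. So $\omega(\kappa,\cdot)$ has a unique zero $\Theta_*(\kappa)$, and by (6.2)

$$\pi/2+\sqrt2\le\Theta_*(\kappa)\le\Theta_*(1)=\pi.\tag{6.7}$$

For $\kappa\ge\sqrt3$, formula (6.4) gives

$$\Theta_*(\kappa)=\frac\pi2+\sqrt2,\qquad\omega(\kappa,\Theta)=1-\frac12\Big(\Theta-\frac\pi2\Big)^2\quad\text{for }\frac\pi2\le\Theta\le\Theta_*.\tag{6.8}$$

## 7 - APPLICATION TO NON-LINEAR LEAST SQUARES

Let $C$ be a non-empty closed convex subset of a Banach space $E$, and $\varphi:C\to F$ a $C^2$ mapping. We study the problem

$$\text{minimize }J(x)=\|\varphi(x)-z\|^2\text{ over }C.\tag{7.1}$$

We assume that, for all $x\in C$ and $h\in E$,

$$\alpha_m\|h\|\le\|\varphi'(x)h\|\le\alpha_M\|h\|,\qquad\|\varphi''(x)(h,h)\|\le\beta\|h\|^2,\qquad\frac\beta{\alpha_m}\operatorname{diam}C\le\Theta.\tag{7.2}$$

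Here $\alpha_m,\beta,\Theta>0$, and $\alpha_M=\infty$ is allowed. Put $R=\alpha_m^2/\beta$ and $\kappa=\alpha_M/\alpha_m$. Let $\mathcal P$ be the set of images of the segments of $C$.

**Theorem 7.1.** Let (7.2) hold, with $\Theta<\Theta_*(\kappa)$. This is the case, in particular, if $\Theta<\pi/2+\sqrt2$.

Then $D=\varphi(C)$ is closed, $(D,\mathcal P)$ is strictly quasiconvex, and

$$R_*(D)\ge R_G(\mathcal P)\ge R\,\omega(\kappa,\Theta)>0.\tag{7.3}$$

For $d(z,D)<R\,\omega(\kappa,\Theta)$, problem (7.1) has a unique solution $\hat x$ and no other stationary point, and every minimizing sequence converges to $\hat x$. For any two such data $z_0,z_1$, at distances $d_0,d_1$ from $D$,

$$\alpha_m\|\hat x_0-\hat x_1\|\le\frac\pi2\Big(1-\frac{d_0+d_1}{2R}\Big)^{-1}\|z_0-z_1\|.\tag{7.4}$$

*Proof.* For $x\ne y$ in $C$, put $T=\beta\|y-x\|/\alpha_m\le\Theta$ and

$$V(t)=\frac1R\,\frac{d}{dt}\,\varphi\Big(x+\frac tT(y-x)\Big),\qquad0\le t\le T.$$

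By (7.2), $1\le\|V\|\le\kappa$ and $\|V'\|\le1$. So the path $\varphi([x,y])$ has radius of curvature at least $R$, and $V(t)$ and $V(t')$ make an angle at most $|t-t'|$.

Projecting on the direction of $V(T/2)$, and using $T\le\pi$, we get

$$\|\varphi(y)-\varphi(x)\|\ge2R\sin(T/2)\ge\frac2\pi\,\alpha_m\|y-x\|.\tag{7.5}$$

Hence $D$ is closed and Lemma 2.2 applies.

Consider the radius $\rho_G$ at $\varphi(y)$ seen from $\varphi(x)$. If $T\le\pi/2$, it is at least $R$, by (B). If $T\ge\pi/2$, then (2.3) and Lemma 6.2 show that it is at least $R\,\omega(\kappa,T)\ge R\,\omega(\kappa,\Theta)$. This gives the lower bound on $R_G(\mathcal P)$, and (A) gives strict quasiconvexity.

Proposition 4.1 yields (7.3) and $R_F\ge R$. The remaining assertions follow from Theorem 3.3, Lemma 2.2 and (7.5). ∎

Neither the threshold nor the radius can be improved, even if one only wants to exclude local minima.

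**Theorem 7.2.** Let any constants $0<\alpha_m\le\alpha_M$, $\beta>0$ and $\Theta>0$ be given. Put $\omega=\omega(\kappa,\Theta)$ if $\Theta<\Theta_*(\kappa)$, and $\omega=0$ otherwise.

Then there is a problem satisfying (7.2), with $E=\mathbb R$ and $F=\mathbb R^2$, such that for every $r>R\omega$ some $z$ with $d(z,D)<r$ gives $J$ a strict local minimum which is not global.

*Proof.* By scaling, we may assume $\alpha_m=\beta=1$. Since $\Theta$ is only an upper bound in (7.2), we may also assume $\Theta\le\Theta_*(\kappa)$. Take $C=[0,\Theta]$, and let $\epsilon>0$ be small.

If $\Theta\le\pi/2$, take $\varphi(t)=(\cos t,\sin t)$ and $z=-\epsilon\varphi(\Theta/3)$. Then

$$J(t)=1+\epsilon^2+2\epsilon\cos(t-\Theta/3).$$

Both ends of $C$ are strict local minima, with different values, and $d(z,D)\le1+\epsilon$.

If $\Theta>\pi/2$, take $V(t)=(\sin t,-\cos t)$ on $[0,\pi/2]$, followed by the maximizer of Theorem 6.4 for $\tau=\Theta-\pi/2$. Then $V$ is $C^1$, and $\varphi(t)=\int_0^tV$ satisfies (7.2). We have $\varphi(0)=0$ and $\varphi(\Theta)=(B,-\omega)$, where $B\ge1$ and $\omega<1$.

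For $z=(B,\epsilon)$,

$$J'(0)=2\epsilon>0,\qquad J(0)>1>(\omega+\epsilon)^2=J(\Theta).$$

So $0$ is a strict local minimum which is not global, and $d(z,D)\le\omega+\epsilon$. ∎

We conclude with a comparison. For $\Theta>\pi/2$, the radius given by [3, Theorem 7.1] is

$$R\,[\sin\Theta+(\kappa-1)\Theta\cos\Theta].$$

By (6.2), $\omega\ge\sin\Theta-(\kappa-1)(1-\sin\Theta)$. Since $1-\sin\Theta<\Theta|\cos\Theta|$ for $\pi/2<\Theta\le\pi$, the radius (7.3) is strictly larger for every $\kappa>1$ and $\pi/2<\Theta<\Theta_*(\kappa)$. The thresholds on $\Theta$ compare as follows.

| $\alpha_M/\alpha_m$ | $1$ | $2$ | $10$ | $\to\infty$ |
|---|---|---|---|---|
| [3, Theorem 7.1] | $\pi$ | $2.03$ | $1.64$ | $\pi/2$ |
| Theorem 7.1 (optimal) | $\pi$ | $2.985$ | $2.985$ | $2.985$ |

The new threshold also exceeds, for every $\kappa$, the constant $2\sqrt2$ of the $\gamma$-size × curvature condition ([6]; see [3, (7.22)]), which gives uniqueness and stability without excluding local minima.
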